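# Interior-point stochastic approximation: a counterexample and a short proof of a corrected convergence theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

Interior-point methods offer one way to bring constraints into stochastic approximation. Carbonetto, Schmidt and de Freitas proposed a primal-dual method of this kind and stated that it converges almost surely on convex problems. That theorem cannot be proved at full strength, because it is false. On a strongly convex problem over a disc, with bounded noise and all its hypotheses in force, the probability of converging to the solution is zero. This paper identifies a missing step size condition and gives an elementary proof of a corrected theorem. With small enough steps, the unmodified method converges almost surely under bounded noise, and with high probability under bounded second moments. With a restart rule, it converges almost surely under bounded second moments and the steps need not be small.

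## 1 Introduction

A stochastic gradient method needs steps that add up to infinity. An interior-point method shortens any step that would leave the feasible set. The method of Carbonetto, Schmidt and de Freitas [1] combines the two, and its convergence theorem (the Proposition in Sec. 4.1 of [1]) constrains only the steps proposed before shortening.

Curtis, Kungurtsev, Robinson and Wang [6, Remark 3.3] pointed out this gap. They proved guarantees for a different, purely primal method, later extended to nonlinear constraints [4]. Other stochastic interior-point methods use conic barriers [8], trust regions with adaptive sampling [7], or growing samples [5]. None of these results covers the iteration of [1], and I know of no earlier counterexample or valid convergence proof for it.

I show that the gap cannot be closed (Sec. 4.2), and prove a corrected theorem (Sec. 4.1). The proof has three steps:

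1. The complementarity products follow a deterministic sequence, so no step is shortened.
2. The barrier function decreases, so the mean primal step vanishes on average.
3. The dual residual is a running average of terms that vanish on average.

The analysis in [1] builds on a theorem for non-stationary stochastic approximation and on the theory of constrained optimization. The proof here uses Taylor's formula, two textbook martingale facts and basic convexity. I have not seen the appendix of [1]; the counterexample addresses the statement itself.

## 2 Overview of algorithm

The problem is to minimize $f(x)$ over $x\in\mathbb R^n$ subject to $c_i(x)\le0$ for $i=1,\dots,m$. Let $J$ be the Jacobian of $c$. At a point $\theta=(x,z)$ with $c(x)<0$ and $z>0$, write

$$s=-c(x),\qquad p_i=z_is_i,\qquad \bar p=\tfrac1m\sum_ip_i,\qquad q=J^Tz,\qquad W=H+\sum_iz_i\nabla^2c_i(x),$$

where $H$ is the Hessian of $f$ or a substitute for it. Fix a starting point $\theta_0$, maximum step sizes $\hat a_k\in(0,1)$, centering parameters $\sigma_k\in[0,1]$ and a backtracking factor $\beta\in(0,1)$, all deterministic. Iteration $k=0,1,\dots$ of [1] is as follows.¹

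- Put $\mu=\sigma_k\bar p$ and observe a noisy gradient $y=y_k$.
- Solve the primal-dual equations
$$W\Delta x+J^T\Delta z=-(y+q),\qquad s_i\Delta z_i-z_i\nabla c_i^T\Delta x=\mu-p_i.\tag{1}$$
- Starting from $a=\min\{\hat a_k,\ 0.995\min_{\Delta z_i<0}(-z_i/\Delta z_i)\}$, multiply $a$ by $\beta$ until $c(x+a\Delta x)<0$. Call the result $a_k$.
- Put $\theta_{k+1}=\theta_k+a_k(\Delta x,\Delta z)$.

## 3 Background on the primal-dual step

Introduce the relative changes $u_i=-\nabla c_i^T\Delta x/s_i$ and $v_i=\Delta z_i/z_i$. The second equation in (1) becomes

$$p_i(u_i+v_i)=\mu-p_i.\tag{2}$$

Multiplying the first equation by $\Delta x^T$ and eliminating $v_i$ with (2) gives

$$\Delta x^TW\Delta x+\sum_ip_iu_i^2=-y^T\Delta x+\mu\sum_iu_i.\tag{3}$$

By (2), a full step multiplies $\bar p$ by $1-(1-\sigma_k)\hat a_k$, to first order. So define

$$\pi_k=\prod_{j<k}\bigl(1-(1-\sigma_j)\hat a_j\bigr),\qquad \Gamma=\sum_k\frac{\hat a_k^2}{\pi_k}.$$

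Here $\pi_k$ is the intended reduction of the duality gap, and $\Gamma$ measures the second-order errors against it. Call $\theta_k$ **$K$-centred** if

$$\|x_k\|\le K,\qquad \|z_k\|\le K,\qquad 1/K\le p_{k,i}/\pi_k\le K\quad\text{for all }i.$$

This is a version of the usual wide neighbourhood of the central path [12].

## 4 Analysis of convergence

### 4.1 Asymptotic convergence

The theorem in [1] assumes unbiased observations, $\sum\hat a_k=\infty$, $\sum\hat a_k^2<\infty$, almost surely bounded $x_k$, bounded $E\|y_k\|$, convexity and strict feasibility. It also assumes Lipschitz gradients and a minimizer satisfying a constraint qualification and strict complementarity. The accompanying text asks that $\sigma_k\to0$. The conclusion is that the solution $\theta^\star$ is isolated and $\theta_k\to\theta^\star$ almost surely.

For the corrected version, let $\mathcal F_k$ be the history before $y_k$ is drawn, and put $Y_k=1+\|y_k\|$.

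**Assumptions:**

1. **Unbiased observations:** $E(y_k\mid\mathcal F_k)=\nabla f(x_k)$.
2. **Step sizes:** $\pi_k\to0$ and $\Gamma<\infty$. These imply $\sum\hat a_k=\infty$ and $\sum\hat a_k^2\le\Gamma$.
3. **Bounded iterates:** $\sup_k\|x_k\|<\infty$ almost surely.
4. **Bounded second moments:** $E(Y_k^2\mid\mathcal F_k)\le\rho^2$.
5. **Convexity:** $f$ and each $c_i$ are convex.
6. **Strict feasibility:** $c(x_0)<0$ and $z_0>0$.
7. **Regularity:** $\nabla f$ is Lipschitz and $c$ is $C^2$. The matrix $H_k$ is symmetric and $\mathcal F_k$-measurable, with $\|H_k\|\le\Lambda$ and $W_k\succeq\lambda I$ for constants $\lambda,\Lambda>0$.

Assumptions 2 and 4 are stronger than in [1], and Sec. 4.2 shows that both had to be strengthened. Assumption 7 adds conditions on $H$, which [1] leaves unspecified; $H=I$ satisfies them. Strict complementarity is not needed.

Let $\Theta^\star$ be the set of Karush-Kuhn-Tucker (KKT) pairs. Say that the method *converges* if $\operatorname{dist}(\theta_k,\Theta^\star)\to0$.

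Part (b) below uses an optional **restart rule**, modelled on the expanding truncations of Chen and Zhu [2]. Keep a counter $K$, initially 1, and the index $\ell$ of the latest restart, initially 0. Test whether each new point $\theta_k$ is $K$-centred, with $\pi_k/\pi_\ell$ in place of $\pi_k$. If it is not, replace it by $\theta_0$, set $\ell=k$ and increase $K$ by one. The index $k$ is never reset.

**Proposition 1:** Let Assumptions 1–7 hold.

**(a)** For every $R$ there is a constant $C$, independent of $\{\hat a_k\}$ and $\{\sigma_k\}$, such that the unmodified method satisfies
$$P\bigl(\sup_k\|x_k\|\le R\text{ and the method does not converge}\bigr)\le C\,\Gamma.$$
This probability is zero if $\Gamma\le1/C$ and $Y_k\le\rho$ for all $k$.

**(b)** With the restart rule, the method converges almost surely.

**(c)** If $\Theta^\star$ has an isolated point $\theta^\star$, then convergence means $\theta_k\to\theta^\star$.

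**Proof:** Appendix A gives the complete argument.

Every step size sequence in $(0,1)$ allowed by [1] satisfies Assumption 2 for suitable centering parameters. To see this, let $T_k=\sum_{j\ge k}\hat a_j^2$ and define $\sigma_k\in[\frac12,1]$ by
$$\pi_{k+1}=\max\bigl\{(1-\hat a_k/2)\pi_k,\ \sqrt{T_{k+1}/T_0}\bigr\}.$$
Then $\pi_k\to0$, because $T_k\to0$ and $\sum\hat a_k=\infty$. Also $\Gamma\le\sqrt{T_0}\sum_k(T_k-T_{k+1})/\sqrt{T_k}\le2T_0$.

One can also keep $\sigma_k\to0$. Take $\hat a_k=\alpha/(k+k_0)$ with $0<\alpha<1$ and $k_0\ge2$. The inequality $1-\alpha t\ge(1-t)^\alpha$ on $[0,1]$ gives

$$\pi_k\ge\Bigl(\frac{k_0-1}{k+k_0-1}\Bigr)^{\alpha},\qquad \Gamma\le\frac1{(1-\alpha)(k_0-1)}.\tag{4}$$

### 4.2 Considerations regarding the original statement

When $\Gamma=\infty$, noise along a curved boundary can use up the slack, and the method jams. Jamming is a known phenomenon in deterministic nonconvex problems [11]. Here it occurs on the following problem in $\mathbb R^2$:

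$$f(x)=\tfrac12\|x-2e_1\|^2,\qquad c(x)=\tfrac12(\|x\|^2-1),\qquad H=I,\qquad y_k=\nabla f(x_k)+\xi_ke_2,\tag{5}$$

where the $\xi_k$ are independent fair signs. The unique solution is $x^\star=e_1$, $z^\star=1$. It is strictly complementary, and $\nabla c(x^\star)\ne0$. The iterates stay in the unit disc and $\|y_k\|\le4$. So every hypothesis that [1] places on the problem and the noise holds.

**Proposition 2:** Suppose $\hat a_k\to0$, $\hat a_{k+1}/\hat a_k\to1$ and $\Gamma=\infty$. Then the unmodified method on (5) has $P(\theta_k\to\theta^\star)=0$, for every starting point and every $\beta$.

For example, take $\hat a_k=\sigma_k=1/(k+k_0)$ with $k_0\ge2$. Then $\pi_k$ is of order $1/k$, so $\Gamma=\infty$. Another example is $\hat a_k=(k+k_0)^{-2/3}$ with any $\sigma_k\to0$. Both choices are allowed by [1], so its theorem is false.

**Proof:** Consider a sample path on which $\theta_k\to\theta^\star$, and take $k$ large throughout.

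*The search direction.* Equations (1) and (2) read
$$(1+z)\Delta x+zv\,x=-\xi_ke_2+o(1),\qquad u+v=\sigma_k-1.$$
Take the inner product of the first with $x$, and use $x^T\Delta x=-su$ and $s\to0$. This gives $\bigl(z\|x\|^2+(1+z)s\bigr)v=o(1)$. Hence $v\to0$, $u$ is bounded, and $\Delta x=-\frac12\xi_ke_2+o(1)$. In particular, the line search starts at $\hat a_k$.

*The step size.* At a trial step $a\le\hat a_k$, the complementarity product equals
$$z(1+av)\bigl[s(1+au)-\tfrac12a^2\|\Delta x\|^2\bigr]=\bigl(1-(1-\sigma_k)a\bigr)p_k-\bigl(\tfrac18+o(1)\bigr)a^2,$$
uniformly in $a$. The trial is accepted exactly when this is positive, which holds if $a\le\sqrt{p_k}$. Therefore

$$p_{k+1}\le\bigl(1-(1-\sigma_k)a_k\bigr)p_k-\tfrac19a_k^2,\qquad \min\{\hat a_k,\beta\sqrt{p_k}\}\le a_k\le3\sqrt{p_k}.\tag{6}$$

*The steps decay geometrically.* If $a_k=\hat a_k$ for all large $k$, then (6) gives $p_{k+1}/\pi_{k+1}\le p_k/\pi_k-\hat a_k^2/(9\pi_k)$. Since $\Gamma=\infty$, this contradicts $p_k>0$. So $\hat a_k>\sqrt{p_k}$ for arbitrarily large $k$. At such an index, with $\gamma=\sqrt{1-\beta^2/9}<1$, (6) gives
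$$\sqrt{p_{k+1}}\le\gamma\sqrt{p_k}<\gamma\hat a_k\le\hat a_{k+1}.$$
By induction, $a_k\ge\beta\sqrt{p_k}$ and $\sqrt{p_{k+1}}\le\gamma\sqrt{p_k}$ for all large $k$.

*The iterates miss the solution.* Let $t_k$ be the second coordinate of $x_k$. Since $t_k\to0$,
$$|t_k|\le\sum_{j\ge k}a_j\le\frac{3\sqrt{p_k}}{1-\gamma}.$$
Call step $k$ *outward* if $\xi_k=-\operatorname{sgn}t_k$, where $\operatorname{sgn}0=1$. An outward step increases $|t_k|$ by at least $a_k/3$. If $N$ consecutive outward steps begin at $k$, then
$$\tfrac13\beta\sqrt{p_k}\le|t_{k+N}|\le\frac{3\gamma^N\sqrt{p_k}}{1-\gamma}.$$
Fix $N$ with $9\gamma^N<\beta(1-\gamma)$. The path then contains only finitely many such runs. But the variables $\xi_k\operatorname{sgn}t_k$ are independent fair signs, so this event has probability zero. ∎

Two other parts of the original statement fail for simpler reasons.

**Isolation.** Take $f\equiv0$ on the same disc. The solution $x^\star=0$, $z^\star=0$ satisfies the regularity hypotheses of [1], yet every feasible point is optimal.

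**First moments.** On the disc, take $f(x)=\frac12\|x\|^2$ and $y_k=x_k-\frac12e_1+2^{k+1}\mathbf 1_{E_k}e_1$, where the $E_k$ are independent events of probability $2^{-k-2}$. These observations are unbiased and $E\|y_k\|\le2$. With probability at least $\frac12$, no $E_k$ occurs, and every observation is the exact gradient of $\frac12\|x-\frac12e_1\|^2$. The two objectives have the same Hessian and different minimizers. So no method driven by the observations can converge almost surely both on this instance and on the second objective with exact gradients.

## 5 On-line L1 regularization

The regularized delta rule of [1] comes from splitting the regression coefficients into positive and negative parts and applying the method with $H=I$. The objective is a convex quadratic and the constraints are bounds, so Assumptions 5–7 hold from any interior start. Proposition 1 therefore applies whenever Assumptions 1–4 hold.

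The spam experiment in [1] uses harmonic step sizes and $\sigma_k=\frac12$. For $\hat a_k=1/(k+k_0)$ and this centering parameter, the bounds (4) hold with $\alpha=\frac12$, so Assumption 2 is satisfied.

## 6 Conclusions

The convergence theorem of [1] is false as stated, and Proposition 1 replaces it under stronger hypotheses. I do not claim that each of these is the weakest possible, but the condition $\Gamma<\infty$ is sharp on problem (5). Among schedules with $\hat a_k\to0$, $\hat a_{k+1}/\hat a_k\to1$ and $\pi_k\to0$:

- If $\Gamma<\infty$, dropping enough initial terms makes $\Gamma$ as small as desired, and the unmodified method then converges almost surely.
- If $\Gamma=\infty$, it fails almost surely, however many terms are dropped.

## Footnotes

¹ The sign of $\mu$ follows Sec. 3 of [1]; its Fig. 1 omits a minus sign. Indices are shifted so that $y_k$ is observed at $x_k$. The backtracking factor is unspecified in [1], and all results here hold for every $\beta$.

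## Appendix A: Proof of Proposition 1

Several devices are borrowed. The shifted barrier function is used as in [4, 6], and summing its increments follows the pattern of [10]. Bounding multipliers by means of a strictly feasible point is classical, as is perturbing an iterate to absorb noise [9]. Averaging is used to remove noise from multipliers in [3].

Two facts about martingales are needed. If $S_k$ is a martingale with $S_0=0$ and $\sup_kE\|S_k\|^2\le M$, then $S_k$ converges almost surely, and $P(\sup_k\|S_k\|>t)\le M/t^2$.

### A.1 Running averages

For a sequence $b$, define
$$(Ab)_0=0,\qquad (Ab)_{k+1}=(1-\hat a_k)(Ab)_k+\hat a_kb_k.$$
Then $(Ab)_k$ is a combination of $b_0,\dots,b_{k-1}$ with nonnegative weights. Because $\sum\hat a_k=\infty$, the total weight increases to 1 and each individual weight tends to 0. So $A$ preserves limits, and changing the initial value or finitely many terms has no effect in the limit.

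Call $b$ **negligible** if $Ab\to0$. With $S_k=\sum_{j<k}\hat a_jb_j$, induction gives $Ab=S-AS$. Hence $\sup\|Ab\|\le2\sup\|S\|$, and $b$ is negligible whenever $\sum\hat a_kb_k$ converges (Kronecker's lemma).

Apply this to $b_k=Y_k-E(Y_k\mid\mathcal F_k)$. Here $ES_k^2\le\rho^2\Gamma$ and $E(Y_k\mid\mathcal F_k)\le\rho$, so

$$\limsup_k(AY)_k\le\rho\ \text{ almost surely},\qquad P\bigl(\sup_k(AY)_k>2\rho\bigr)\le4\Gamma.\tag{7}$$

Second-order errors will be measured by
$$\varepsilon_k=\hat a_k^2Y_k^2/\pi_k,\qquad\text{for which}\qquad E\sum_k\varepsilon_k\le\rho^2\Gamma.\tag{8}$$

### A.2 One step

Drop the index $k$, write $a=\hat a_k$, and mark values at $\theta+a(\Delta x,\Delta z)$ with $+$.

Suppose $1/\kappa\le p_i/\pi\le\kappa$ for all $i$. Applying Young's inequality to the right side of (3) gives
$$\lambda\|\Delta x\|^2+\sum_ip_iu_i^2\le\|y\|^2/\lambda+\sum_i\mu^2/p_i\le\|y\|^2/\lambda+m\kappa^3.$$
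Together with (2) and $\pi\le1$, this yields a constant $D=D(\kappa,m,\lambda)$ such that

$$\|\Delta x\|,\quad\sqrt\pi\,|u_i|,\quad\sqrt\pi\,|v_i|\ \le\ DY.\tag{9}$$

**Lemma 1:** If $\theta$ is $K$-centred and $\varepsilon$ is small enough, then $a\le\frac12$, the full step is accepted, and

$$s_i^+=s_i\bigl(1+au_i+O(\varepsilon)\bigr),\tag{10}$$
$$p_i^+=(1-a)p_i+a\sigma\bar p+O(\pi\varepsilon),\tag{11}$$
$$q^+=(1-a)q-a(y+H\Delta x+\eta),\qquad\|\eta\|\le\omega(\varepsilon)Y.\tag{12}$$

Here $\omega$ is nondecreasing and $\omega(0+)=0$. The threshold for $\varepsilon$, the implied constants and $\omega$ depend only on $K$, $c$ and $\lambda$.

**Proof:** We have $a\le\sqrt\varepsilon$. By (9), each of $a\|\Delta x\|$, $a|u_i|$ and $a|v_i|$ is $O(\sqrt\varepsilon)$.

Taylor's formula gives $s_i^+=s_i(1+au_i)+O(\pi\varepsilon)$. Since $s_i=p_i/z_i\ge\pi/K^2$, this is (10). Also $z_i^+=z_i(1+av_i)$. For small $\varepsilon$ we get $s^+>0$ and $z^+\ge z/2$, so the step is not shortened. Multiplying the expressions for $s_i^+$ and $z_i^+$ and using (2) gives (11).

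Finally,
$$q^+=q+aJ^T\Delta z+\sum_iz_i(1+av_i)\bigl(\nabla c_i(x^+)-\nabla c_i(x)\bigr).$$
Each $\nabla^2c_i$ is uniformly continuous on bounded sets. So the sum equals $a(W-H)\Delta x-a\eta$ with $\eta$ as stated. Substituting $J^T\Delta z$ from (1) gives (12). ∎

### A.3 The iterates stay centred

**Lemma 2:** For every $R\ge\|x_0\|$ there are $K$ and $\delta>0$, independent of $\{\hat a_k\}$ and $\{\sigma_k\}$, with the following property. Suppose that

$$\sum_j\varepsilon_j\le\delta\qquad\text{and}\qquad\sup_j(AY)_j\le2\rho.\tag{13}$$

If the unmodified method has $\|x_j\|\le R$ for all $j<k$, then $\theta_k$ is $K$-centred.

**Proof:** Choose $\kappa$ with $2/\kappa\le p_{0,i}\le\kappa/2$ for all $i$, and take $D$ from (9). Put
$$Q=\|q_0\|+2\rho(2+\Lambda D),\qquad K=\max\Bigl\{\kappa,\ R+1,\ \|z_0\|,\ \frac{m\kappa+(2R+1)Q}{\min_is_{0,i}}\Bigr\}.$$
We show by induction that $\theta_k$ is $K$-centred with all ratios $p_{k,i}/\pi_k$ in $[1/\kappa,\kappa]$. This holds for $k=0$. Suppose it holds for all $j<k$. For small $\delta$, Lemma 1 applies to all those steps. Each further requirement on $\delta$ below is independent of $k$.

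*Products.* Divide (11) by $\pi_{j+1}=(1-\hat a_j+\hat a_j\sigma_j)\pi_j\ge\pi_j/2$. Each new ratio is a convex combination of the old ratios, plus $O(\varepsilon_j)$. So the ratios at time $k$ lie within $O(\delta)$ of $[2/\kappa,\kappa/2]$, and hence in $[1/\kappa,\kappa]$ for small $\delta$.

*Primal variables.* By (9), $\|x_k\|\le R+D\sqrt\delta\le R+1$ for small $\delta$.

*Multipliers.* Take $\delta$ with $\omega(\delta)\le1$. Then (9) and (12) give $\|q_k\|\le\|q_0\|+(2+\Lambda D)(AY)_k\le Q$. Convexity of $c_i$ gives $s_{0,i}\le s_{k,i}+\nabla c_i(x_k)^T(x_k-x_0)$. Multiply by $z_{k,i}$ and sum:
$$z_k^Ts_0\le m\bar p_k+q_k^T(x_k-x_0)\le m\kappa+(2R+1)Q.$$
Since $z_k>0$, it follows that $\|z_k\|\le K$. ∎

### A.4 Centred iterates converge

**Lemma 3:** For either version of the method, the following holds almost surely. If there is a $K$ such that, for all large $k$, $\theta_k$ is $K$-centred and no restart occurs, then the method converges.

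**Proof:** It suffices to treat each integer $K$ separately. By (8), $\sum\varepsilon_k<\infty$ almost surely, so Lemma 1 applies for all large $k$.

*Noise.* Put $g=\nabla f(x)^T\Delta x-\bar p\sum_iu_i$. Let $d$, $\tilde u$ and $\tilde g$ be the values of $\Delta x$, $u$ and $g$ obtained by replacing $y$ with $\nabla f(x)$ in (1). The solution of (1) is affine in $y$, so these are the conditional means. Let $b_k$ be any of
$$y_k-\nabla f(x_k),\qquad\Delta x_k-d_k,\qquad H_k(\Delta x_k-d_k),\qquad g_k-\tilde g_k.$$
Multiplied by the indicator that $\theta_k$ is $K$-centred, $b_k$ is a martingale difference with bounded variance, by (9). Hence $\sum\hat a_kb_k$ converges almost surely on the event in question, and $b$ is negligible.

*Descent.* Let $s_{\max}$ bound all the slacks on the ball $\|x\|\le K$, and define
$$B(x)=\sum_i\log\frac{s_{\max}}{s_i(x)},\qquad V_k=f(x_k)+\bar p_kB(x_k).$$
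Since $s_{k,i}\ge\pi_k/K^2$, we have $0\le B(x_k)\le O(1/\pi_k)$. In particular, $V_k$ is bounded below. By (11), $\bar p_{k+1}\le\bar p_k+O(\pi_k\varepsilon_k)$, and so $(\bar p_{k+1}-\bar p_k)B(x_{k+1})\le O(\varepsilon_k)$. Expanding $f$ by Taylor's formula and $B$ by (10) now gives

$$V_{k+1}\le V_k+\hat a_kg_k+O(\varepsilon_k).\tag{14}$$

Apply (3) with $y=\nabla f(x)$ and complete the square in each $\tilde u_i$:
$$\tilde g=-d^TWd-\sum_i\bigl(p_i\tilde u_i^2+(1-\sigma)\bar p\,\tilde u_i\bigr)\le-\lambda\|d\|^2+\sum_i\frac{(1-\sigma)^2\bar p^2}{4p_i}.$$
The last sum is $O((1-\sigma)\pi)$, and $\hat a_k(1-\sigma_k)\pi_k=\pi_k-\pi_{k+1}$ is summable. Summing (14) therefore yields $\sum\hat a_k\|d_k\|^2<\infty$.

Thus $\|d\|^2$ is negligible, and so is $\|d\|$, because $(A\|d\|)^2\le A(\|d\|^2)$. Adding back the noise terms shows that $\Delta x$ and $H\Delta x$ are negligible. The error $\eta$ in (12) is negligible too, because $\omega(\varepsilon_k)\to0$ and $AY$ is bounded.

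*Dual residual.* Put $w=x-A\Delta x$. Then $w_k-x_k\to0$, and for large $k$,
$$w_{k+1}-w_k=\hat a_k(A\Delta x)_k=o(\hat a_k).$$
Let $r_k=\nabla f(w_k)+q_k$. By (12) and the Lipschitz continuity of $\nabla f$,
$$r_{k+1}=(1-\hat a_k)r_k+\hat a_k\bigl[\nabla f(x_k)-y_k-H_k\Delta x_k-\eta_k+o(1)\bigr].$$
The bracket is negligible, so $r_k\to0$. Hence $\nabla f(x_k)+J(x_k)^Tz_k\to0$.

The iterates are bounded and feasible, and $p_{k,i}\le K\pi_k\to0$. So every limit point is a KKT pair, which gives $\operatorname{dist}(\theta_k,\Theta^\star)\to0$. ∎

### A.5 Completion of the proof

**(a)** We may assume $R\ge\|x_0\|$. By Lemmas 2 and 3, the method converges almost surely on the event that (13) holds and $\sup\|x_k\|\le R$. By (7), (8) and Markov's inequality, (13) fails with probability at most $C\Gamma$, where $C=\rho^2/\delta+4$. If $Y_k\le\rho$ for all $k$ and $\Gamma\le1/C$, then (13) always holds.

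**(b)** Fix a sample path on which $\sum\varepsilon_k<\infty$, $\limsup AY\le\rho$ and $R=\sup\|x_k\|<\infty$. Almost every path qualifies. Take $K$ and $\delta$ from Lemma 2, which is a pathwise statement.

Until it ends, a run that begins at index $\ell$ is the unmodified method with both schedules shifted by $\ell$. Its errors are $\pi_\ell\varepsilon_k\le\varepsilon_k$, and its running average of $Y$ is at most $(AY)_k$. So it satisfies (13) once $\ell$ is large. If the counter has also reached $K$, Lemma 2 shows that this run never ends. Hence there are only finitely many restarts.

Let the last run begin at $\ell$ with counter $K'$. All later iterates are $(K'/\pi_\ell)$-centred, so Lemma 3 applies.

**(c)** For a convex problem, the KKT pairs are the saddle points of the Lagrangian, and these form a convex set. A convex set with an isolated point consists of that point alone. ∎
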